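# Multi-Constrained QoS Routing under Adversarial Link Failures: Approximation Algorithms and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**— We consider routing with $K\ge2$ additive Quality-of-Service (QoS) constraints in a directed network with $n$ nodes, $m$ links and nonnegative weights. An adversary may disable up to $f(v)$ of the links leaving each node $v$, and a failure is discovered only on arrival at $v$. A routing policy must always meet the first constraint, and should exceed the others by as small a factor as possible. We show that a ratio $\alpha$ can be achieved in $2^{O(K/\alpha)}$ times polynomial time whenever $200\log K\le\alpha\le K$, and a ratio $O(K/\log K)$ in polynomial time. We also give a $(1+\varepsilon)$-approximation algorithm with running time $mn^2\log^2(m/\varepsilon)\cdot O(\varepsilon^{-2}\log K)^{K-1}$, in which the exponent of $n$ does not depend on $K$. We then prove lower bounds for the case where $K$ is part of the input. Unless P = NP, no polynomial time algorithm has ratio $K^{1-\delta}$ for any fixed $\delta>0$. Under the Exponential Time Hypothesis, no efficiently computable nondecreasing ratio $\alpha(K)=o(K/\log K)$ can be achieved in $2^{o(K/\alpha)}$ times polynomial time. Under that hypothesis the best polynomial time ratio, as a function of $K$, is therefore $\Theta(K/\log K)$. The lower bounds hold for acyclic networks with at most one failure per node, even if only the first hop has to be computed.

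**Index Terms**— QoS routing, link failures, multiple additive constraints, approximation algorithms, hardness of approximation.

## 1. INTRODUCTION

A QoS guarantee bounds several additive quantities along a route, such as delay, cost and the negative logarithm of reliability. Already for two quantities, finding a route within the bounds is NP-hard. The usual remedy, as in the schemes of Hassin [8] and of Lorenz and Raz [13], is to enforce one bound and approximate the other. Xue, Zhang, Tang and Thulasiraman [19] developed this approach for $K$ bounds and obtained two algorithms. The first merges $K-1$ weights into one and has ratio $(1+\varepsilon)(K-1)$. The second keeps the weights apart and has ratio $1+\varepsilon$, but its running time contains the factor $(n/\varepsilon)^{K-1}$. It is natural to ask what lies between these extremes, and whether either cost is necessary.

We answer these questions for guarantees that must survive link failures. In our model, up to $f(v)$ links leaving node $v$ may be down, and a packet finds out which ones only when it reaches $v$. The network must then provide a *policy*, which chooses a primary link and $f(v)$ backups in the light of what the packet has consumed so far. With one weight, this is the node-wise limited interdiction problem, which Khachiyan et al. [10] solved by extending Dijkstra's algorithm. With $f\equiv0$, it is the problem of [19].

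The closest earlier work on several weights concerns games, since a node at which all but one link may fail is controlled by the adversary. Brihaye and Goeminne [4] studied reachability games with several nonnegative weights. They showed that deciding whether given bounds can be guaranteed is PSPACE-complete, and gave a pseudo-polynomial time algorithm for fixed $K$. Scaling and rounding turn this into an approximation scheme with running time $(n/\varepsilon)^{O(K)}$. The schemes of McMahan [15] for constrained Markov decision processes are likewise polynomial for a fixed number of constraints. We know of no earlier result that determines the achievable ratio as $K$ grows.

Much more is known when links do not fail. For the problem of minimizing the largest of $K$ path weights, Li, Xu and Zhang [12] obtained ratio $O(\log n\log K)$ in quasi-polynomial time, and Carlson, Makarychev and Mosenzon [5] proved a nearly matching hardness result. Ashvinkumar [2] gave a deterministic near-linear time approximation algorithm for restricted shortest paths, and also treats several resources. We claim no improvement for networks without failures. Our results show that the polylogarithmic ratios available there do not survive one failure per node.

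Our contributions are as follows.

1. For every integer $1\le J\le K-1$, we give an $O(K/J+\log J)$-approximation algorithm with running time $2^{O(J)}m(n^2+K)$. This yields ratio $O(K/\log K)$ in polynomial time, and any ratio $200\log K\le\alpha\le K$ in $2^{O(K/\alpha)}$ times polynomial time.
2. For $0<\varepsilon\le1$, we give a $(1+\varepsilon)$-approximation algorithm with running time $mn^2\log^2(m/\varepsilon)\cdot O(\varepsilon^{-2}\log K)^{K-1}$. Thus the factor $n^{K-1}$ is unnecessary even against an adversary.
3. We prove that ratio $K^{1-\delta}$ is NP-hard to achieve for every fixed $\delta>0$. Under the Exponential Time Hypothesis (ETH), we prove that both the ratio $K/\log K$ and the exponent $K/\alpha$ in item 1 have optimal order. The latter holds for efficiently computable nondecreasing $\alpha=o(K/\log K)$.

Both algorithms are deterministic and enforce the first constraint exactly.

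The lower bounds rest on a statement about circuits: given a monotone circuit with $M$ inputs, it is NP-hard to approximate the least number of ones in an accepted input within $M^{1-\delta}$. Alekhnovich et al. [1] and Dinur and Safra [6] proved almost polynomial hardness factors for this problem. Umans [18] used dispersers to obtain polynomial factors, but for circuits that accept an upward closed family and may contain negations. Marx [14] used hashing inside monotone circuits to prove parameterized inapproximability. Our construction combines these last two ideas. We are not aware of an earlier polynomial-factor NP-hardness result for circuits without negations.

Section 2 defines the problem, and Section 3 reduces it to approximate testing. Sections 4 and 5 contain the two algorithms, and Section 6 contains the lower bounds. Section 7 concludes.

## 2. DEFINITIONS AND NOTATIONS

The number $K\ge2$ is part of the input. We write $\log$ for the base-2 logarithm and $[M]$ for $\{1,\dots,M\}$. Running times count arithmetic operations. On rational input, all numbers that arise have length polynomial in the input size and $1/\varepsilon$.

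A network is a directed graph $G=(V,E)$ with $n$ nodes and $m\ge n-1$ edges, possibly parallel. Each edge has weights $\omega_1(e),\dots,\omega_K(e)\ge0$, and each node has an integer *failure bound* $f(v)\ge0$. The weight $\omega_k(\pi)$ of a walk $\pi$ is the sum over its edges. The source $s$ and the destination $t$ are distinct.

**Definition 2.1 (Policy):** A *policy* is a finite, nonempty, prefix-closed set $\mathcal P$ of walks starting at $s$ with the following properties. A walk of $\mathcal P$ ending at $v\ne t$ has exactly $f(v)+1$ one-edge extensions in $\mathcal P$. A walk ending at $t$ has none, and is called a *route*. We write $\omega_k(\mathcal P)$ for the largest $k$th weight of a route. □

The extensions of a walk form its *list*, and the packet leaves on any listed edge that is up. The adversary can force each listed edge by disabling the other $f(v)$.

Nothing is gained by allowing more general forwarding rules. Consider any rule that always delivers the packet. At each step it can be made to choose at least $f(v)+1$ different edges, since otherwise all its choices could be disabled together. Fixing one failure pattern for each of $f(v)+1$ such edges produces a policy whose routes are routes of the rule. This policy is finite by König's lemma.

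**Definition 2.2 (FMCP$(G,s,t,K,\vec W,\vec\omega,f)$):** INSTANCE: A network with weights $\vec\omega$ and failure bounds $f$; positive constraints $W_1,\dots,W_K$; and nodes $s,t$. PROBLEM: Among the policies with $\omega_1(\mathcal P)\le W_1$, called *admissible*, find one that minimizes
$$\mathrm{val}(\mathcal P)=\max_{2\le k\le K}\omega_k(\mathcal P)/W_k .\qquad □$$

We denote the optimal value by $\nu$. We assume that an admissible policy exists, which can be checked by the algorithm of [10]. For $f\equiv0$, FMCP is the problem OMCP of [19].

A policy may have exponentially many routes. Our algorithms therefore output a table and a forwarding rule. The rule computes each list in polynomial time from the table and a packet header. An *$\alpha$-approximation algorithm* produces an admissible policy of value at most $\alpha\nu$. Our lower bounds apply even to algorithms that output only the first list of such a policy.

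For example, let $K=3$ and $\vec W=(2,1,1)$. Join $s$ to a node $x$ by two edges with weights $(1,1,0)$ and $(1,0,1)$, and join $x$ to $t$ by two edges with the same weights. Let $f(s)=1$ and $f(x)=0$. The policy that leaves $x$ on the kind of edge not yet used has value 1. Any fixed choice at $x$ has value 2.

Given a number for each edge $e=(v,u)$ leaving $v$, we let $\mathrm{sel}_v\{\cdot\}$ denote the $(f(v)+1)$th smallest of these numbers. It is $\infty$ if $v$ has at most $f(v)$ outgoing edges.

**TABLE 1. Main notation**

| Symbol | Meaning |
|---|---|
| $f(v)$ | failure bound at node $v$ |
| $\mathcal P$, $\mathrm{val}(\mathcal P)$ | a policy and its value |
| $\nu$ | optimal value of FMCP |
| $\kappa(e)$ | $\max_{2\le k\le K}\omega_k(e)/W_k$ |
| $C$ | a trial value for $\nu$ |
| $c_k(e)$ | $\omega_k(e)/(CW_k)$, for $2\le k\le K$ |

## 3. SHORT POLICIES AND APPROXIMATE TESTING

This section prepares two tools shared by both algorithms.

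### A. Short Policies

**Lemma 3.1:** FMCP has an optimal policy in which every route has at most $n-1$ edges. □

PROOF. Suppose that a walk $\pi$ of an admissible policy and a proper extension $\pi'$ of it end at the same node. Replace the continuations of $\pi$ by those of $\pi'$. The result is a smaller policy. Each of its routes is an old route, possibly with a closed subwalk deleted, so no weight increases. Repeating this step leaves only simple paths. There are finitely many policies consisting of simple paths, and the best admissible one is optimal. ∎

### B. From Testing to Approximation

For $\beta\ge1$, a *$\beta$-test* receives $C>0$. It either outputs an admissible policy of value at most $\beta C$, or outputs NO. It may output NO only if $\nu>C$. The next lemma follows the search strategy of [8], [13], [19].

**Lemma 3.2:** Let $0<\eta\le1$. A $(1+\eta)\beta$-approximation can be computed with $O(\log(2m/\eta))$ calls to a $\beta$-test and $O(mK+(m/\eta)\log^2(2m/\eta))$ additional time. □

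PROOF. Let $\kappa_{\min}$ be the least positive $\kappa(e)$, or 1 if there is none. The candidates for $C$ are $C_0=\kappa_{\min}/(2\beta)$ and the numbers $\kappa(e)(1+\eta)^i$ with $\kappa(e)>0$ and $0\le i\le\lceil\log_{1+\eta}n\rceil$.

Suppose that $\nu>0$. In the policy of Lemma 3.1, take a route attaining $\nu$, and on it an edge $e$ with largest $\kappa(e)$. Then $\kappa(e)\le\nu\le n\kappa(e)$, so some candidate lies in $[\nu,(1+\eta)\nu]$. Whether or not $\nu>0$, the test succeeds at the largest candidate.

Sort the candidates. Binary search finds a candidate $C$ at which the test succeeds, such that either $C=C_0$ or the test answers NO at the preceding candidate. In the first case the policy has value less than $\kappa_{\min}$, and hence value 0. In the second case the preceding candidate is less than $\nu$, and therefore $C\le(1+\eta)\nu$. ∎

## 4. AN $O(K/J+\log J)$-APPROXIMATION ALGORITHM

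Xue et al. [19] replace $K-1$ weights by one fixed price. We also use a single price, but it changes during the trip and puts more emphasis on the constraints that the packet has been consuming. Load-dependent prices are familiar from online load balancing [3]. Here all future price changes must be anticipated in a table, so we design a family of only $2^{O(J)}$ price functions.

### A. Blocks, Markings and Prices

Fix $C>0$ and an integer $1\le J\le K-1$. Let $g$ be the least power of two with $Jg\ge K-1$, so that $g\le2(K-1)/J$. Add dummy indices with zero weights until there are $Jg$ indices besides index 1.

Form $J$ complete binary trees with $g$ leaves each, one leaf for each index. Attach an infinite downward chain to every leaf. We call the vertices of this forest *blocks*.

- A block in a binary tree *contains* the indices of the leaves in its subtree, and has *mass* $\mu=1$.
- The $i$th block of a chain contains only the index of its leaf, and has mass $\mu=2^i$.

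Thus the children of any block $I$ have total mass $2\mu(I)$. We write $|I|$ for the number of indices in $I$.

A *marking* is a set of blocks that includes all roots, is closed under taking parents, and has total mass at most $2J$. The set of roots is the marking $S_0$. A marking has at most $2J$ blocks. It is determined by two bits per block, which record the marked children in breadth-first order. Hence there are at most $16^J$ markings.

For a block $I$, a marking $S$ and an edge $e$, define
$$c_I(e)=\frac1{|I|}\sum_{k\in I}c_k(e),\qquad \kappa_S(e)=\sum_{I\in S}\mu(I)c_I(e),\qquad \hat\kappa_S(e)=\Big\lceil\frac nJ\,\kappa_S(e)\Big\rceil. \tag{4.1}$$
Call $e$ *light* if $c_k(e)\le1$ for all $k\ge2$.

### B. The Test

We compute a table $d[j;v,S,b]$ for $0\le j\le n-1$ and integers $0\le b\le3n$. An entry is the first weight that can be guaranteed from $v$ with $j$ hops and price budget $b$, even if the marking is enlarged arbitrarily before every hop.

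Entries with $b<0$ are $\infty$. For $b\ge0$, set $d[j;t,S,b]=0$. For $v\ne t$, set $d[0;v,S,b]=\infty$ and, for $j\ge1$,
$$d[j;v,S,b]=\max_{S'\supseteq S}\ \mathrm{sel}_v\big\{\omega_1(e)+d[j-1;u,S',b-\hat\kappa_{S'}(e)]\big\}. \tag{4.2}$$
Here $S'$ ranges over markings, and the term of an edge $e=(v,u)$ that is not light is $\infty$.

---
**Algorithm 1** TEST-MARK$(C,J)$

1. Compute all prices (4.1), and fill the table by (4.2).
2. If $d[n-1;s,S_0,3n]>W_1$, output NO and stop.
3. Output the table and the following rule. The header starts with $j=n-1$, $S=S_0$, $b=3n$, and a meter $y(I)=0$ for each marked block. At a node $v\ne t$, execute lines 4–6.
4. Add to $S$ the children of every block with $y(I)\ge6$. New meters start at 0.
5. List the $f(v)+1$ light edges $e=(v,u)$ with the smallest values of $\omega_1(e)+d[j-1;u,S,b-\hat\kappa_S(e)]$.
6. When the packet leaves on $e$, set $j:=j-1$, $b:=b-\hat\kappa_S(e)$, and $y(I):=y(I)+c_I(e)$ for all $I\in S$.
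---

We call a block *ripe* once its meter reaches 6. A block is refined only when it is ripe, and by then it has consumed a definite part of the price budget. This keeps the marking small.

**Lemma 4.1:** If $\nu\le C$, then Algorithm 1 does not output NO. □

PROOF. Let $\mathcal P$ be the policy of Lemma 3.1. Take a walk $\pi=e_1\cdots e_i$ of $\mathcal P$, ending at $v$, and any markings $S_0\subseteq S_1\subseteq\dots\subseteq S_i$. Since $\pi$ extends to a route, $c_k(\pi)\le1$ for all $k\ge2$. In particular its edges are light, and
$$\sum_{l=1}^i\kappa_{S_l}(e_l)\le\sum_{l=1}^i\kappa_{S_i}(e_l)=\sum_{I\in S_i}\mu(I)c_I(\pi)\le2J .$$
Therefore $b=3n-\sum_l\hat\kappa_{S_l}(e_l)\ge n-i\ge0$. We claim that
$$d[n-1-i;v,S_i,b]\le W_1-\omega_1(\pi). \tag{4.3}$$

We use downward induction on $i$. If $v=t$, the left side is 0, and (4.3) follows from admissibility. Otherwise $i<n-1$. Fix any marking $S'\supseteq S_i$, and apply the induction hypothesis to the $f(v)+1$ extensions of $\pi$, with $S_{i+1}=S'$. It shows that $f(v)+1$ of the terms in (4.2) are at most $W_1-\omega_1(\pi)$. This proves (4.3), and the case $i=0$ is the lemma. ∎

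**Lemma 4.2:** If Algorithm 1 reaches line 3, its rule defines an admissible policy of value at most $(14g+7\log J)C$. □

PROOF. We show that the following holds whenever the packet arrives at a node $v$ along a walk $\pi$: the set $S$ is a marking, and
$$d[j;v,S,b]\le W_1-\omega_1(\pi),\qquad \sum_{I\in S}\mu(I)y(I)\le\frac Jn(3n-b). \tag{4.4}$$
This is true at the start. Assume it at $v\ne t$. The table entry is finite, so $j\ge1$ and $b\ge0$. By the second inequality, the ripe blocks have total mass at most $3J/6$.

After line 4, every block of $S$ is a root or a child of a ripe block. The total mass is thus at most $J+2\cdot3J/6=2J$. So the enlarged $S$ is one of the markings $S'$ in (4.2). Consequently line 5 finds $f(v)+1$ light edges, each of which preserves the first inequality. Line 6 raises $\sum\mu(I)y(I)$ by $\kappa_S(e)\le(J/n)\hat\kappa_S(e)$, which preserves the second.

It follows that every route $\pi$ reaches $t$ within $n-1$ hops and has $\omega_1(\pi)\le W_1$.

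Now fix an index $k\ge2$. At each hop $e$, charge $c_k(e)$ to the deepest marked block $I$ containing $k$. This block is not ripe before the hop, since otherwise line 4 would have marked a child containing $k$. We have $c_k(e)\le|I|\,c_I(e)$, and the meter of $I$ increases by $c_I(e)\le1$. Hence the total charge to $I$ is at most $7|I|$.

The binary tree blocks containing $k$ have sizes summing to $2g-1$. A marked chain block has size 1 and mass at most $2J$, so at most $1+\log J$ chain blocks are charged. Altogether $c_k(\pi)\le7(2g+\log J)$. ∎

**Theorem 4.3:** For every integer $1\le J\le K-1$, FMCP can be approximated within $56(K-1)/J+14\log J$ in $2^{O(J)}m(n^2+K)$ time. In particular:

- ratio $O(K/\log K)$ is achievable in polynomial time;
- any ratio $\alpha$ with $200\log K\le\alpha\le K$ is achievable in $2^{O(K/\alpha)}$ times polynomial time.

The first time bound is that of one test, and the approximation uses $O(\log 2m)$ tests. □

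PROOF. By Lemmas 4.1 and 4.2, Algorithm 1 is a $(28(K-1)/J+7\log J)$-test. Computing the prices takes $2^{O(J)}mK$ time. There are $O(n^2)$ pairs $(j,b)$ and at most $16^{2J}$ pairs $(S,S')$, so the table takes $2^{O(J)}mn^2$ time. Apply Lemma 3.2 with $\eta=1$. For the two special cases, take $J=\lceil\log K\rceil$ and $J=\lceil112(K-1)/\alpha\rceil$, respectively. ∎

Including the search, the total time is $2^{O(J)}m(n^2+K)\log^2(2m)$. The bound quoted in item 1 of Section 1 is likewise the time per test, and omits this logarithmic factor.

## 5. AN APPROXIMATION SCHEME FOR FMCP

Deterministic rounding may lose one unit on every hop. This is why the scheme of [19] needs about $n/\varepsilon$ units per constraint. We instead round without bias, as in Markov chain approximations for optimal control [11], and need only $O(\varepsilon^{-2}\log K)$ units. The table records the risk that a rounded counter overflows. The forwarding rule then chooses the rounding outcomes itself, by the method of conditional expectations [16]. Thus the resulting policy is deterministic, and its guarantee holds on every route.

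### A. The Risk Table

Fix $C>0$ and $0<\eta\le1$, and set
$$a=1+\eta,\qquad \theta=\lceil\eta^{-2}\log(4K)\rceil,\qquad Z=\lceil a^2\theta\rceil,\qquad x_k(e)=\theta c_k(e).$$
Vectors in this section are indexed by $k=2,\dots,K$. Define $X_k(e)=\lfloor x_k(e)+U\rfloor$, where $U$ is uniform in $[0,1)$ and is the same for all $k$. The random vector $X(e)$ has at most $K$ outcomes.

If $x_k(e)$ has integer part $i$ and fractional part $r$, then for every $\xi>-1$,
$$\mathbb E\,(1+\xi)^{X_k(e)}=(1+\xi)^i(1+\xi r)\le\exp(\xi x_k(e)).$$
Taking $\xi=\eta$ and $\xi=-\eta/a$ gives
$$\mathbb E\,a^{X_k(e)}\le\exp(\eta x_k(e)),\qquad \mathbb E\,a^{-X_k(e)}\le\exp(-\eta x_k(e)/a). \tag{5.1}$$

Let $b$ be a vector of nonnegative integer counters, and let $\tau$ be the remaining allowance for the first weight. The *risk* $\rho_j(v,b,\tau)$ is defined by the first applicable case below.

- It is 1 if $\tau<0$ or some $b_k\ge Z$.
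- It is 0 if $v=t$.
- It is 1 if $j=0$.
- Otherwise it is the following number, rounded up to a multiple of $1/(4n)$:
$$\min\Big\{1,\ \mathrm{sel}_v\big\{\mathbb E\,\rho_{j-1}(u,\,b+X(e),\,\tau-\omega_1(e))\big\}\Big\}. \tag{5.2}$$

---
**Algorithm 2** TEST-ROUND$(C,\eta)$

1. Compute the functions $\rho_j(v,b,\cdot)$ for $0\le j\le n-1$, all $v$, and all $b\in\{0,\dots,Z-1\}^{K-1}$.
2. If $\rho_{n-1}(s,0,W_1)>1/2$, output NO and stop.
3. Output the table and the following rule. The header starts with $j=n-1$, $b=0$, $\tau=W_1$, and $\psi_k=1/(4K)$ for all $k$. At a node $v\ne t$, execute lines 4–6.
4. List the $f(v)+1$ edges with the smallest expectations in (5.2).
5. When the packet leaves on $e=(v,u)$, put $\psi_k(X)=\psi_k a^{-X_k}/\mathbb E\,a^{-X_k(e)}$ for each outcome $X$ of $X(e)$. Choose the outcome that minimizes $\rho_{j-1}(u,b+X,\tau-\omega_1(e))+\sum_k\psi_k(X)$.
6. Set $j:=j-1$, $b:=b+X$, $\tau:=\tau-\omega_1(e)$, and $\psi_k:=\psi_k(X)$ for all $k$.
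---

In line 5, the risk term keeps the counters from overflowing. The terms $\psi_k$ keep them from falling far behind the true weights.

### B. Analysis

**Lemma 5.1:** If $\nu\le C$, then Algorithm 2 does not output NO. □

PROOF. Let $\mathcal P$ be the policy of Lemma 3.1. For a walk $\pi$ of $\mathcal P$ and any counter vector $b$, put
$$\Phi(\pi,b)=\sum_k a^{\,b_k-Z}\exp\big(\eta(\theta-x_k(\pi))\big).$$
Suppose that $\pi$ ends at $v$ and has $n-1-j$ edges. We prove by induction on $j$ that
$$\rho_j(v,b,W_1-\omega_1(\pi))\le\Phi(\pi,b)+\frac j{4n}. \tag{5.3}$$

We have $\omega_1(\pi)\le W_1$ and $x_k(\pi)\le\theta$. If some $b_k\ge Z$, then $\Phi(\pi,b)\ge1$ and (5.3) holds. If not, and $v=t$, the left side is 0.

In the remaining case $j\ge1$, and $\pi$ has $f(v)+1$ extensions $\pi e$ in $\mathcal P$. By (5.1), each satisfies $\mathbb E\,\Phi(\pi e,b+X(e))\le\Phi(\pi,b)$. By induction, its expectation in (5.2) is at most $\Phi(\pi,b)+(j-1)/(4n)$. Rounding adds at most $1/(4n)$, which proves (5.3).

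Finally, $\ln a\ge\eta/a$ gives $Z\ln a\ge\eta\theta+\eta^2\theta$. For the empty walk and $b=0$, we get $\Phi\le K\exp(-\eta^2\theta)\le1/4$. By (5.3), the risk in line 2 is at most $1/2$. ∎

**Lemma 5.2:** If Algorithm 2 reaches line 3, its rule defines an admissible policy of value at most $a^4C$. □

PROOF. We show that the header always satisfies
$$\rho_j(v,b,\tau)+\sum_k\psi_k\le3/4. \tag{5.4}$$
This is true at the start. If it holds at $v\ne t$, the risk is less than 1. Hence $j\ge1$, line 4 finds $f(v)+1$ edges, and each of them has expectation at most $\rho_j(v,b,\tau)$. Since $\mathbb E\,\psi_k(X(e))=\psi_k$, the outcome chosen in line 5 preserves (5.4).

Every route $\pi$ therefore reaches $t$ within $n-1$ hops, with risk less than 1. At that point $\tau\ge0$, which means $\omega_1(\pi)\le W_1$. Also $b_k\le Z-1\le a^2\theta$ for all $k$. By (5.4) and the second inequality of (5.1),
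$$1>\psi_k\ge\frac1{4K}\,a^{-b_k}\exp(\eta x_k(\pi)/a).$$
Taking logarithms and using $\ln a\le\eta$, we obtain
$$\eta x_k(\pi)/a\le\ln(4K)+\eta b_k\le\eta^2\theta+\eta a^2\theta .$$
Thus $c_k(\pi)=x_k(\pi)/\theta\le a(\eta+a^2)\le a^4$. ∎

**Theorem 5.3:** For $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation of FMCP can be computed in $mn^2\log^2(2m/\varepsilon)\cdot O(\varepsilon^{-2}\log K)^{K-1}$ time, where the hidden constant is absolute. □

PROOF. Take $\eta=\varepsilon/10$. By Lemmas 5.1, 5.2 and 3.2, the ratio is $(1+\eta)^5\le\exp(\varepsilon/2)\le1+\varepsilon$.

By induction on $j$, each $\rho_j(v,b,\cdot)$ is a nonincreasing, right-continuous step function. Its values are multiples of $1/(4n)$, so it has at most $4n$ breakpoints. If $v$ has out-degree $m_v$, then (5.2) involves at most $Km_v$ shifted functions of this kind. We sweep over their $O(nKm_v)$ breakpoints and keep the $m_v$ expectations in a search tree that supports selection. Each breakpoint costs $O(\log(mK))$ time.

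Summing over $j$, $v$ and $b$, and allowing a factor $K$ for vector operations, one test takes $O(K^2mn^2Z^{K-1}\log(mK))$ time. We have $Z=O(\varepsilon^{-2}\log K)$, and factors polynomial in $K$ are absorbed in the base of the power. Lemma 3.2 gives the stated total. ∎

The scheme also covers the small ratios that Theorem 4.3 leaves out.

**Corollary 5.4:** Any ratio $2\le\alpha\le K$ is achievable in $(2\log K)^{O(K/\alpha)}$ times polynomial time. □

PROOF. Split the indices $2,\dots,K$ into $O(K/\alpha)$ groups of size at most $\lfloor\alpha/2\rfloor$. Replace each group by the single weight $\sum_k\omega_k/W_k$, summed over the group, with constraint 1. This multiplies the value of every policy by a factor between 1 and $\alpha/2$. Now apply Theorem 5.3 with $\varepsilon=1$. ∎

## 6. LOWER BOUNDS FOR FMCP

A *monotone circuit* consists of AND and OR gates. It *accepts* $H\subseteq[M]$ if it outputs 1 when exactly the inputs $x_k$ with $k\in H$ are 1. We first turn a Boolean formula into a monotone circuit that accepts a small set if the formula is satisfiable, and only large sets otherwise. We then turn the circuit into a network.

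### A. Extractors

A function $\mathrm{Ext}:\{0,1\}^N\times[D]\to[M]$ is an *$(r,1/4)$-extractor* if the following holds. Whenever $z$ is drawn from a distribution in which every string has probability at most $2^{-r}$, and $j$ is independent and uniform, $\mathrm{Ext}(z,j)$ is within total variation distance $1/4$ of uniform. When $M=2^\ell$, discarding output bits preserves this property. We use two published constructions, both computable in polynomial time.

- **(E1)** (Guruswami, Umans and Vadhan [7].) There is a constant $c_0$ such that, for all integers $N$ and $1\le\ell\le N/2$, there is a $(2\ell,1/4)$-extractor with $\ell$ output bits and $D\le N^{c_0}$.
- **(E2)** (Zuckerman [20].) For every integer $q\ge1$ there is a constant $c_q\ge1$ such that, for all large $N$, there is an $(N/q,1/4)$-extractor with at least $N/(2q)$ output bits and $D\le c_qN$.

Write $\mathrm{Ext}(z)=\{\mathrm{Ext}(z,j):j\in[D]\}$. We say that Ext has *list size* $L\ge1$ if, for every $H\subseteq[M]$ with $|H|\le M/2$, at most $L$ strings $z$ satisfy $\mathrm{Ext}(z)\subseteq H$.

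An $(r,1/4)$-extractor has list size $2^r$. Otherwise the uniform distribution on these strings would be mapped into $H$ with probability 1, although $H$ has uniform measure at most $1/2$.

### B. A Monotone Circuit with a Large Gap

**Lemma 6.1:** Let $\varphi$ be a Boolean formula with $N=qh$ variables, where $q$ and $h$ are positive integers. Let Ext have list size $L$ and be given by a Boolean circuit of size $\sigma$. One can construct a monotone circuit $\Gamma$ with $M$ inputs and fan-in two such that

- if $\varphi$ is satisfiable, $\Gamma$ accepts a set of size at most $qD$;
- if $\varphi$ is unsatisfiable, $\Gamma$ rejects every set of size at most $M/2$.

The construction time is bounded by a fixed polynomial in $N,|\varphi|,\sigma,D,M,L$ and $2^h$. □

The circuit searches for an assignment $h$ bits at a time, and keeps only the prefixes $z$ with $\mathrm{Ext}(z)\subseteq H$. It stores them in a hash table and combines colliding entries by OR. Collisions can only help it accept. If $H$ is small, few prefixes survive, and some hash function has no collisions at all.

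PROOF. Identify $N$-bit strings with the integers $0\le z<2^N$. The $i$th *piece* of $z$ consists of its bits in positions $(i-1)h,\dots,ih-1$.

*Registers.* A *register* $R$ consists of wires $R[l,0]$ and $R[l,1]$ for $0\le l<N$. Let $\langle z\rangle$ be the pattern in which exactly the wires $R[l,z_l]$ are 1. A register is *empty* if all its wires are 0. Put $\mathrm{occ}(R)=R[0,0]\vee R[0,1]$.

By De Morgan's laws, a Boolean circuit with input $z$ can be simulated by a monotone circuit of proportional size with input $\langle z\rangle$. Allowing constants for now, we build three monotone components.

- $\mathrm{Put}_{i,u}(R)$, for $0\le u<2^h$, copies the wires outside the $i$th piece. Within that piece, it sets the wires corresponding to the bits of $u$ to $\mathrm{occ}(R)$, and the others to 0. For $y<2^{(i-1)h}$, it maps $\langle y\rangle$ to $\langle y+2^{(i-1)h}u\rangle$.
- $\mathrm{Keep}(R)$ takes the AND of every wire of $R$ with $\bigwedge_{j\in[D]}\bigvee_{k\in[M]}(\mathrm{Eq}_{j,k}(R)\wedge x_k)$. Here $\mathrm{Eq}_{j,k}$ is the monotone simulation of the test $\mathrm{Ext}(z,j)=k$. On input set $H$, Keep maps $\langle z\rangle$ to itself if $\mathrm{Ext}(z)\subseteq H$, and to the empty register otherwise.
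- $\mathrm{Sat}(R)$ is the AND of $\mathrm{occ}(R)$ and the monotone simulation of $\varphi$.

On an empty register, all three components output only zeros.

*The circuit.* For a prime $p$, define registers $R_{i,r}$ for $0\le i\le q$ and residues $r$ modulo $p$. Let $R_{0,0}=\langle0\rangle$, and let the other $R_{0,r}$ be empty. With OR taken wire by wire, set
$$R_{i,r}=\mathrm{Keep}\Big(\bigvee_{0\le u<2^h}\mathrm{Put}_{i,u}\big(R_{i-1,\;r-2^{(i-1)h}u}\big)\Big),\qquad \Gamma_p=\bigvee_r\mathrm{Sat}(R_{q,r}). \tag{6.1}$$
Let $p$ range over the first $Q=qN(\lceil L\rceil2^h)^2$ primes, and define
$$\Gamma=\Big(\bigwedge_p\Gamma_p\Big)\vee(x_1\wedge\dots\wedge x_M).$$
These primes are $O(Q\log Q)$, so the time bound holds. The circuit rejects $\emptyset$ and accepts $[M]$. It is therefore not constant, and its constants can be propagated away. Large gates are replaced by binary trees.

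*The satisfiable case.* Let $z$ satisfy $\varphi$, and let $z^{(i)}=z\bmod2^{ih}$. Take $H=\bigcup_{i=1}^q\mathrm{Ext}(z^{(i)})$, so that $|H|\le qD$. Fix any $p$. We claim that $R_{i,\,z^{(i)}\bmod p}\ge\langle z^{(i)}\rangle$ wire by wire.

This holds for $i=0$. For the induction step, let $u$ be the $i$th piece of $z$. By monotonicity, the term for $u$ in (6.1) is at least $\langle z^{(i)}\rangle$, and hence so is the whole OR. Keep is monotone and maps $\langle z^{(i)}\rangle$ to itself, which proves the claim. Since Sat is monotone and $\mathrm{Sat}(\langle z\rangle)=1$, every $\Gamma_p$ accepts $H$.

*The unsatisfiable case.* Let $|H|\le M/2$. Define $A_0=\{0\}$ and, for $1\le i\le q$,
$$B_i=\{y+2^{(i-1)h}u:\ y\in A_{i-1},\ 0\le u<2^h\},\qquad A_i=\{z\in B_i:\ \mathrm{Ext}(z)\subseteq H\}.$$
These sets do not depend on any prime, and $|A_i|\le L$ and $|B_i|\le L2^h$. The difference of two distinct members of a set $B_i$ has fewer than $N$ prime divisors. Hence fewer than $Q$ primes divide any such difference. Among our $Q$ primes there is therefore a $p$ such that, for every $i$, the members of $B_i$ have distinct residues modulo $p$.

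For this $p$, we claim that $R_{i,r}=\langle z\rangle$ if some $z\in A_i$ has residue $r$, and that $R_{i,r}$ is empty otherwise. This holds for $i=0$. Assuming it for $i-1$, the nonempty terms of the OR in (6.1) are exactly the patterns $\langle z\rangle$ with $z\in B_i$ and $z\equiv r\pmod p$. There is at most one such $z$, and Keep retains it exactly when $z\in A_i$. This proves the claim.

No member of $A_q$ satisfies $\varphi$, so $\Gamma_p$ rejects $H$. Since $H\ne[M]$, the circuit $\Gamma$ rejects $H$ too. ∎

### C. From Circuits to Networks

Call an instance of FMCP *basic* if the network is acyclic, all out-degrees are at most two, $f(v)\le1$ for all $v$, all weights are 0 or 1, $\omega_1\equiv0$, and all constraints equal 1.

**Lemma 6.2:** In the setting of Lemma 6.1, let $M$ be even. Within a time bound of the same form, one can construct a basic instance $G_\varphi$ with $K=M+1$ such that

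- $\nu=1$ if $\varphi$ is unsatisfiable;
- $\nu\ge M/(2qD)$ if $\varphi$ is satisfiable. □

PROOF. Take $M/2$ copies of $\Gamma$, with a node for each gate and each input of each copy. A gate has edges of weight zero to its two operands. The input $x_k$ has a single edge, with $\omega_{k+1}=1$ and all other weights 0. This edge leads to the output node of the next copy, or to $t$ in the last copy. The source is the output node of the first copy. Set $f=1$ at OR gates and $f=0$ elsewhere. Thus a policy chooses one operand at an AND gate, and must list both operands at an OR gate. Every route passes through one input of each copy, so $\nu\ge1$.

Suppose that $\varphi$ is unsatisfiable. When the packet enters a copy, let $H$ be the set of indices of the inputs it has already visited. Since $|H|<M/2$, the output is false under $H$. At a false AND gate, choose a false operand. At a false OR gate, both operands are false. So the packet reaches an input outside $H$. No weight is incurred twice, and $\nu=1$.

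Suppose that $\varphi$ is satisfiable, and let $\Gamma$ accept a set $H$ with $|H|\le qD$. Both operands of an AND gate that is true under $H$ are true. A true OR gate has a true operand, which is listed. Hence every policy has a route that visits only true gates and inputs. This route spreads $M/2$ units over at most $qD$ weights, so one of them is at least $M/(2qD)$. ∎

To pass from estimating $\nu$ to routing, we use the self-reduction argument for P-selective sets [17].

**Lemma 6.3:** In the setting of Lemma 6.2, let $\alpha<M/(2qD)$. Suppose that an algorithm returns the first list of an $\alpha$-approximate policy on basic instances with $K=M+1$. Then satisfiability of $\varphi$ can be decided with $N$ calls to it, on instances that can be constructed within the time bound of Lemma 6.2. □

PROOF. Let $\varphi_0$ and $\varphi_1$ be obtained by adding to $\varphi$ a unit clause that fixes the next variable to 0 and to 1, respectively. Join a new source with $f=0$ to the sources of $G_{\varphi_0}$ and $G_{\varphi_1}$ by edges of weight zero, and merge the two destinations. This instance is basic.

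If exactly one of the two formulas is satisfiable, then $\nu=1$. Every policy that enters the satisfiable side has value greater than $\alpha$, so the algorithm chooses the other side. Consequently, whenever $\varphi$ is satisfiable, the formula on the side *not* chosen is satisfiable. Replace $\varphi$ by that formula and repeat. After $N$ rounds all variables are fixed, and it remains to check this one assignment. ∎

### D. The Hardness Theorems

**Theorem 6.4:** Fix $0<\delta<1$. It is NP-hard to distinguish basic instances of FMCP with $\nu>K^{1-\delta}$ from those with $\nu=1$. Unless P = NP, no polynomial time algorithm computes even the first list of a $K^{1-\delta}$-approximate policy. □

PROOF. Let $\varphi$ be a 3-CNF formula with $N$ variables, where $N$ is large. Let $M$ be the least power of two with $M^\delta\ge4N^{c_0+1}$. Then $M$ is polynomial in $N$, and $\log M\le N/2$. Use (E1) with $\ell=\log M$, which has list size $L=M^2$. Take $q=N$ and $h=1$. The constructions run in polynomial time, and
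$$\frac M{2qD}\ge\frac M{2N^{c_0+1}}\ge2M^{1-\delta}>K^{1-\delta}.$$
The theorem follows from Lemmas 6.2 and 6.3. ∎

The same parameters in Lemma 6.1 give the circuit statement from Section 1.

**Corollary 6.5:** For every fixed $0<\delta<1$, it is NP-hard to approximate within $M^{1-\delta}$ the size of a smallest set accepted by a given monotone circuit with $M$ inputs. □

ETH [9] asserts that, for some $\gamma>0$, 3-SAT with $N$ variables cannot be solved in $O(2^{\gamma N})$ time.

**Theorem 6.6:** Assume ETH. Let $\alpha(K)\ge1$ be nondecreasing and computable in time polynomial in $K$, with $\alpha(K)=o(K/\log K)$. No algorithm running in $2^{o(K/\alpha(K))}$ times polynomial time computes even the first list of an $\alpha(K)$-approximate policy on all basic instances. In particular, no polynomial time algorithm does so. □

PROOF. Suppose that such an algorithm exists, and let $c\ge1$ be the degree of its polynomial factor. Fix an integer $q$. Let $\varphi$ be a 3-CNF formula with $N$ variables, padded so that $q$ divides $N$. Let $M$ be the least power of two such that
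$$M>2qc_qN\,\alpha(M+1). \tag{6.2}$$
It exists because $\alpha(K)=o(K)$. Put $K=M+1$.

By the minimality of $M$ and the monotonicity of $\alpha$, we have $M/2\le2qc_qN\alpha(K)$. Hence $K/\alpha(K)\le8qc_qN$. Also $K>N$, so $K$ tends to infinity with $N$. It follows that $\log K=o(K/\alpha(K))=o(N)$.

For large $N$ we may therefore truncate the output of (E2) to $\log M$ bits. Its list size is $L=2^{N/q}$. Take $h=N/q$. By (6.2), $M/(2qD)>\alpha(K)$, so Lemma 6.3 applies.

Apart from $L=2^h=2^{N/q}$, all parameters in Lemma 6.1 are $2^{o(N)}$. Each instance is thus constructed in time $2^{c'N/q+o(N)}$, where $c'$ is an absolute constant. The factor $2^{o(K/\alpha(K))}$ is $2^{o(N)}$. So 3-SAT is solved in time $2^{cc'N/q+o(N)}$. Since $q$ was arbitrary, this contradicts ETH. ∎

## 7. CONCLUSIONS

We have studied routing with $K$ additive constraints, one of them enforced exactly, when an adversary can disable a bounded number of links at each node. The two costs in the algorithms of [19] turn out to be of different kinds in this setting. The factor $n^{K-1}$ in the running time of the approximation scheme can be removed. The nearly linear dependence of a polynomial time ratio on $K$ cannot be removed unless P = NP. Under ETH, the best such ratio is $\Theta(K/\log K)$. Under the same hypothesis, an efficiently computable nondecreasing ratio $\alpha$ with $200\log K\le\alpha=o(K/\log K)$ costs $2^{\Theta(K/\alpha)}$ times polynomial time.

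Two questions remain. For ratios between 2 and $200\log K$, the exponents in Corollary 5.4 and Theorem 6.6 differ by a factor $O(\log\log K)$. Also, a route in our hard instances may meet many failures in total, although it meets at most one per node. The lower bounds therefore do not cover a small bound on the number of failures in the whole network.
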